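\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eqd}{\overset{\mathrm d}{=}}
\newcommand{\tod}{\overset{\mathrm d}{\to}}

\title{Asymptotic Normality of Moment-Based Tail Index Estimators:\\ Sums as Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Markovich and Vai\v{c}iulis on the asymptotic normality of two estimators of the extreme value index: the SRCEN estimator, built from block sums, and its analogue built from block maxima. A sum multiplied by an independent Fr\'echet variable has exactly the law of a maximum. Hence one elementary lemma on maxima serves both estimators, and stable laws are not needed. For the SRCEN estimator the proof also removes the assumptions on the density and a logarithmic factor in the condition on the block width.
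\end{abstract}

\section{Introduction and main results}

Consider independent non-negative random variables (r.v.s) $X_1,X_2,\dots$ with a common distribution function (d.f.) $F$, and put
\[
V_F(t)=\inf\{x\ge 0:\ F(x)\ge e^{-1/t}\},\qquad t>0.
\]
The d.f.\ $F$ has extreme value index $\gamma>0$ if
\begin{equation}\label{first}
V_F\in RV_\gamma,\qquad\text{or equivalently}\qquad 1-F\in RV_{-1/\gamma},
\end{equation}
where $RV_\alpha$ is the class of functions regularly varying at infinity with index $\alpha$.

Meerschaert and Scheffler \cite{MS} estimated $\gamma$ from the growth of the sample variance. McElroy and Politis \cite{MP} compared sums of squares over blocks of two widths and obtained the SRCEN estimator, which applies when $\gamma>1/2$. Markovich and Vai\v{c}iulis \cite{MV} covered all $\gamma>0$ by using maxima in place of sums.

The two block estimators can be defined together. To the $i$-th block of width $k$ attach the statistics
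\[
T^{(1)}_{k,i}=\Bigg(\sum_{(i-1)k<l\le ik}X_l^2\Bigg)^{1/2},\qquad
T^{(2)}_{k,i}=\max_{(i-1)k<l\le ik}X_l .
\]
Given $N$ observations and an integer $2\le m\le N^{1/2}$, let $n=[N/m^2]$ be the number of complete blocks of width $m^2$. For $j=1,2$ set
\begin{equation}\label{est}
\hat\gamma^{(j)}_N(m)=\frac1{\ln m}\left\{\frac1n\sum_{i=1}^{n}\ln T^{(j)}_{m^2,i}-\frac1{nm}\sum_{i=1}^{nm}\ln T^{(j)}_{m,i}\right\}.
\end{equation}
Then $\hat\gamma^{(1)}_N(m)$ is the SRCEN estimator and $\hat\gamma^{(2)}_N(m)$ is the estimator of \cite{MV}.

Our only assumption on $F$ near zero is
\begin{equation}\label{neg}
\E X_1^{-\eta}<\infty\quad\text{for some }\eta>0.
\end{equation}
It holds if $F$ has a bounded density, as assumed in \cite{MV} for sums. It also holds if $F(\delta)=0$ for some $\delta>0$, as assumed there for maxima. Thus the following statement contains Theorem 1 of \cite{MV}.

\begin{theorem}\label{thm1}
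Assume \eqref{first} and \eqref{neg}, and let $m=m(N)\to\infty$. Then $\E|\hat\gamma^{(2)}_N(m)-\gamma|\to0$. If $\gamma>1/2$, then also $\E|\hat\gamma^{(1)}_N(m)-\gamma|\to0$.
\end{theorem}

For asymptotic normality $F$ is taken in Hall's class: for some $C>0$, $\beta\ne0$ and $\rho<0$,
\begin{equation}\label{hall}
-t\ln F(Ct^\gamma)=1+\Big(\frac\beta\rho+o(1)\Big)t^\rho,\qquad t\to\infty.
\end{equation}
This is condition (11) of \cite{MV} with $x=Ct^\gamma$. Put $r=\max\{-1,\rho\}$ and
\[
A(t)=\gamma\beta t^\rho,\qquad
B(t)=\begin{cases}t^{\max\{r,\,1-2\gamma\}},& r\ne1-2\gamma,\\ t^{1-2\gamma}\ln(e+t),& r=1-2\gamma.\end{cases}
\]
Our aim is a simple proof of the main result of \cite{MV}, Theorem 2 there, which we obtain in the following form.

\begin{theorem}\label{thm2}
Assume \eqref{neg} and \eqref{hall}, and let $m=m(N)$ satisfy $m\to\infty$ and $N/m^2\to\infty$.

(i) If $\gamma>1/2$ and $N^{1/2}m^{-1}B(m)\to0$, then
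\[
\frac{N^{1/2}\ln m}{m}\left(\hat\gamma^{(1)}_N(m)-\gamma\right)\tod
\mathcal N\left(0,\ \frac{(\gamma^2-1/4)\pi^2}{6}\right).
\]

(ii) If $\gamma>0$ and $N^{1/2}m^{-1}A(m)\to\nu\in\mathbb R$, then
\[
\frac{N^{1/2}\ln m}{m}\left(\hat\gamma^{(2)}_N(m)-\gamma\right)\tod
\mathcal N\left(-\frac{\nu\Gamma(1-\rho)}{\rho},\ \frac{\gamma^2\pi^2}{6}\right).
\]
\end{theorem}

The condition $N/m^2\to\infty$ is not written in the statement in \cite{MV}, but it is used there when the central limit theorem is applied. It costs no generality: whenever it fails, there is no normal limit (see Remark \ref{rem} below).

The proof rests on one identity. Let $Y,Y_1,Y_2,\dots$ have the Fr\'echet d.f.\ $e^{-1/y}$, $y>0$, and be independent of each other and of the observations. Then
\begin{equation}\label{key}
(X_1^2+\dots+X_k^2)\,Y\ \eqd\ \max\{X_1^2Y_1,\dots,X_k^2Y_k\}.
\end{equation}
On the logarithmic scale the factor $Y$ becomes an independent summand whose law does not depend on $k$. It cancels from the bias of \eqref{est}, and its variance can be subtracted.

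Identity \eqref{key} is classical. It says that rates add when one takes the minimum of independent exponential r.v.s, and it is known as the Gumbel-max trick; see \cite{HJ,BTGW}. Its counterpart for positive stable laws is the factorization of Shanbhag and Sreehari \cite{SS}. In a related way, Merhav and Sason \cite{MeS} computed logarithmic moments of sums from Laplace transforms. What we contribute is the use of \eqref{key} to prove both parts of Theorem \ref{thm2} at once.

Section 2 compares our assumptions and argument with those of \cite{MV}. The proofs are in Section 3.

\section{Comparison}

In our notation, part (i) is proved in \cite{MV} under the condition $N^{1/2}m^{-1}B(m)\ln m\to0$, for d.f.s having a bounded density $p$ with $p(x)/x$ bounded near zero. Theorem \ref{thm2} drops the factor $\ln m$ and needs no density. In part (ii) it replaces $F(\delta)=0$ by \eqref{neg}.

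The proof of part (i) in \cite{MV} goes through the stable limit of the sums of squares. It uses the moment and covariance limits of \cite{MP}, formulas for the logarithmic moments of a stable law, the expansion of its tail, and Daugavet's non-uniform bound \cite{D} on the rate of convergence to that law. Here all these are replaced by \eqref{key} and the estimate of one integral in Lemma \ref{lem2}. That estimate is a version, with a remainder, of Breiman's lemma \cite{B} on the tail of a product.

For maxima we start, as in \cite{MV}, from the quantile representation \eqref{quant} below. Rates for moments of block maxima were found earlier by Stoev, Michailidis and Taqqu \cite{SMT}, and the bias expansion in \cite{MV} is referred to Vai\v{c}iulis \cite{V}. In Lemma \ref{lem1} a single domination bound gives the bias, the variance and the fourth moment. The covariance between a block and its sub-blocks, evaluated in \cite{MP,MV}, is not needed for either estimator, because the fluctuation of the second average in \eqref{est} is negligible by itself.

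Finally, \eqref{key} explains why the SRCEN estimator has the smaller limiting variance. The gap $\pi^2/24$ is the variance of $\frac12\ln Y$.

\section{Proofs}

Below, $K$ denotes finite constants that may change from line to line, and $\|\cdot\|_4$ is the $L^4$ norm. The r.v.\ $1/Y$ is standard exponential, so $\E Y^\kappa=\Gamma(1-\kappa)$ for $\kappa<1$. The Gumbel r.v.\ $\ln Y$ has moments of all orders and variance $\pi^2/6$.

Let $H$ be the d.f.\ of a positive r.v.\ with a finite moment of some negative order $-\eta$, and let $M_k$ have d.f.\ $H^k$. Since $e^{-1/Y}$ is uniform on $(0,1)$,
\begin{equation}\label{quant}
M_k\eqd V_H(kY).
\end{equation}
Markov's inequality gives $e^{-1/t}\le H(V_H(t))\le KV_H(t)^\eta$. As $V_H$ is non-decreasing, for every $t_0>0$ there is therefore a $K$ such that
\begin{equation}\label{zero}
|\ln V_H(t)|\le K/t,\qquad 0<t\le t_0.
\end{equation}

\begin{lemma}\label{lem1}
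Let $H$ and $M_k$ be as above, and let $\varepsilon(t)$ be either $t^\kappa$ or $t^\kappa\ln(e+t)$, where $\kappa<0$. Suppose that for some $c>0$,
\begin{equation}\label{expan}
-t\ln H(ct^\gamma)=1+\theta(t)\varepsilon(t),\qquad \theta(t)=O(1),\quad t\to\infty.
\end{equation}
Then there are r.v.s $R_k$ such that
\begin{equation}\label{rep}
\ln M_k\eqd\ln(ck^\gamma)+\gamma\ln Y+R_k,\qquad \|R_k\|_4\le K\varepsilon(k).
\end{equation}
If $\varepsilon(t)=t^\kappa$ and $\theta(t)\to\theta_0$, then moreover $k^{-\kappa}\,\E R_k\to\gamma\theta_0\Gamma(1-\kappa)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem1}]
Define $u=u(t)$ by $V_H(t)=cu^\gamma$, and put $h(t)=\ln(u/t)$. By \eqref{quant}, the equality in \eqref{rep} holds with $R_k=\gamma h(kY)$.

As $t\to\infty$ we have $u\to\infty$, and the inequalities $H(V_H(t)-)\le e^{-1/t}\le H(V_H(t))$ become
\[
1+\theta(u)\varepsilon(u)\le u/t\le1+\theta(u-)\varepsilon(u).
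\]
Hence $u\sim t$ and $h(t)=O(\varepsilon(t))$, and $h(t)/\varepsilon(t)\to\theta_0$ if $\theta(t)\to\theta_0$. On each interval $(0,t_0]$ we have $|h(t)|\le K/t$ by \eqref{zero}, while $\varepsilon$ is bounded away from zero. So $|h(t)|\le K(1+1/t)\varepsilon(t)$ for all $t>0$. Since $\varepsilon(ky)\le2\varepsilon(k)\varepsilon(y)$, it follows that
\[
|R_k|/\varepsilon(k)\le K(1+1/Y)\,\varepsilon(Y),\qquad k\ge1.
\]
The right-hand side is bounded by a polynomial in $1/Y$, so it has moments of all orders. This proves \eqref{rep}. Under the additional assumptions $k^{-\kappa}R_k\to\gamma\theta_0Y^\kappa$ pointwise, and dominated convergence gives the last claim.
\end{proof}

\begin{lemma}\label{lem2}
Let $G$ be the d.f.\ of $X_1Y^{1/2}$. Then $T^{(1)}_{k,1}Y^{1/2}$ has d.f.\ $G^k$. If $F$ satisfies \eqref{neg} and \eqref{hall} with $\gamma>1/2$, then Lemma \ref{lem1} applies to $H=G$ with $\varepsilon=B$.
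\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}]
Conditioning on the observations, we get for $x>0$
\[
\P\big(T^{(1)}_{k,1}Y^{1/2}\le x\big)=\E\,e^{-(X_1^2+\dots+X_k^2)/x^2}=\big(\E\,e^{-X_1^2/x^2}\big)^k=G^k(x),
\]
which is \eqref{key}. Also $\E(X_1Y^{1/2})^{-\eta}=\Gamma(1+\eta/2)\,\E X_1^{-\eta}<\infty$. It remains to check \eqref{expan}.

Write $t\{1-F(Ct^\gamma)\}=1+g(t)$. The function $g$ is bounded on bounded intervals, and $g(t)=O(t^r)$ at infinity by \eqref{hall}. Thus $|g(t)|\le K\min\{1,t^r\}$ for all $t>0$. Put $a=1/(2\gamma)<1$. Conditioning on $1/Y=s$ gives
\[
t\{1-G(Ct^\gamma)\}=\int_0^\infty t\big\{1-F\big(C(ts^a)^\gamma\big)\big\}e^{-s}\dd s
=\Gamma(1-a)+\int_0^\infty s^{-a}g(ts^a)e^{-s}\dd s.
\]
For $t\ge1$ the last integral is, in absolute value, at most $K$ times
\[
\int_0^{t^{-2\gamma}}s^{-a}\dd s+t^r\int_{t^{-2\gamma}}^1s^{a(r-1)}\dd s+t^r .
\]
The first term equals $t^{1-2\gamma}/(1-a)$. The second equals $2\gamma(t^r-t^{1-2\gamma})/(r-1+2\gamma)$ if $r\ne1-2\gamma$, and $2\gamma t^r\ln t$ otherwise. So all three terms are $O(B(t))$. Since $-\ln G=1-G+O((1-G)^2)$ and $1/t=O(B(t))$, we obtain
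\[
-t\ln G(Ct^\gamma)=\Gamma(1-a)+O(B(t)).
\]
Replacing $t$ by $\Gamma(1-a)t$ gives \eqref{expan} with $c=C\,\Gamma(1-a)^\gamma$.
\end{proof}

From now on we omit the superscript $j$ and write $T_k=T_{k,1}$.

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{est} and the triangle inequality it suffices to show that $\E|\ln T_k-\gamma\ln k|=o(\ln k)$. Fix $0<\gamma_1<\gamma<\gamma_2$ and put $p=1/\gamma_2$. Every $f\in RV_\alpha$ satisfies $\ln f(t)/\ln t\to\alpha$; see \cite[Appendix B.1]{HF}. Hence \eqref{first} gives $\E X_1^p<\infty$ and, together with \eqref{zero}, $\ln V_F(t)\ge\gamma_1\ln t-K/t$ for all $t>0$. For both statistics,
\[
\max\{X_1,\dots,X_k\}\le T_k\le(X_1^p+\dots+X_k^p)^{1/p},
\]
where for sums we use $p<2$. Applying $(\ln x)_+\le x^p/p$ to the upper bound and \eqref{quant} to the lower bound, we find
\[
\E(\ln T_k-\gamma_2\ln k)_+\le\gamma_2\,\E X_1^p,\qquad
\E(\gamma_1\ln k-\ln T_k)_+\le\gamma_1\E|\ln Y|+K/k.
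\]
So $\E|\ln T_k-\gamma\ln k|\le(\gamma_2-\gamma_1)\ln k+O(1)$, and $\gamma_2-\gamma_1$ is as small as we please.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For maxima apply Lemma \ref{lem1} with $H=F$, $\varepsilon(t)=t^\rho$ and $\theta_0=\beta/\rho$. For sums apply it with $H=G$ and $\varepsilon=B$, by Lemma \ref{lem2}. In both cases
\begin{equation}\label{both}
\ln T_k+\tau\ln Y\eqd\ln(ck^\gamma)+\gamma\ln Y+R_k,\qquad\|R_k\|_4\to0,
\end{equation}
where $\tau=1/2$ for sums, $\tau=0$ for maxima, and the two terms on the left are independent. Put $Z_{k,i}=\ln T_{k,i}-\E\ln T_k$. By Minkowski's inequality and the additivity of variances, \eqref{both} gives
\begin{equation}\label{mom}
\E Z_{k,1}^4=O(1),\qquad \E Z_{k,1}^2\to\sigma^2:=(\gamma^2-\tau^2)\pi^2/6>0.
\end{equation}
Taking expectations in \eqref{both} gives $\E\ln T_{m^2}-\E\ln T_m=\gamma\ln m+\E R_{m^2}-\E R_m$. Therefore
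\begin{equation}\label{dec}
\sqrt n\,\ln m\,\big(\hat\gamma_N(m)-\gamma\big)
=\frac1{\sqrt n}\sum_{i=1}^nZ_{m^2,i}-\frac1{m\sqrt n}\sum_{i=1}^{nm}Z_{m,i}+\sqrt n\,(\E R_{m^2}-\E R_m).
\end{equation}
Each of the two sums has independent, identically distributed, centered terms. By \eqref{mom} and Lyapunov's theorem, the first term on the right converges in distribution to $\mathcal N(0,\sigma^2)$, the fourth-order Lyapunov ratio being $O(1/n)$. The second term has variance $\E Z_{m,1}^2/m\to0$.

For the third term recall that $\sqrt n\sim N^{1/2}/m$. In case (i) it is $O(\sqrt n\,B(m))\to0$ by \eqref{rep}. In case (ii) Lemma \ref{lem1} gives $\E R_k\sim\Gamma(1-\rho)A(k)/\rho$. Since $A(m^2)=o(|A(m)|)$, the third term then tends to $-\nu\Gamma(1-\rho)/\rho$. Slutsky's theorem completes the proof of both parts.
\end{proof}

\begin{remark}\label{rem}
The condition $N/m^2\to\infty$ is necessary in both parts of Theorem \ref{thm2}. Suppose that it fails, as it does for $m=[N^{1/2}]$, while the other assumptions hold. Pass to a subsequence along which $n$ is constant and $N/m^2$ converges. The last two terms of \eqref{dec} then tend to zero in probability. Third central moments add for independent r.v.s, and that of $\ln Y$ is $2\zeta(3)$. So \eqref{both} gives $\E Z_{k,1}^3\to2\zeta(3)(\gamma^3-\tau^3)>0$. The first term on the right of \eqref{dec} thus has mean zero, a bounded fourth moment, and a third moment with a positive limit. Any weak limit of it has mean zero and a positive third moment, and is not normal.
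\end{remark}

\end{document}
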